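\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\algbox}[2]{\par\medskip\noindent\fbox{\parbox{0.97\textwidth}{\textbf{#1}#2}}\par\medskip}

\title{The Optimal Number of Adaptive Group Tests\\ in the Stochastic Block Infection Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group testing identifies infected individuals by testing pooled samples, and correlations between infections can reduce the number of tests. Ahn, Chen and \"Ozg\"ur modeled such correlations by the stochastic block infection model. Their bounds match up to constants for disconnected communities in a restricted parameter range. We determine the optimal expected number of tests for all parameter values, up to an additive $O(\mu+1)$, where $\mu$ is the expected number of infections. The upper bound follows from a general result: under any prior, $H(X)+\mu+1$ tests suffice, and none of the three coefficients can be reduced. For sparse infections, this gives the leading constant whenever the transmission rate within communities tends to zero. When that rate is constant, the entropy can be unattainable, and finding the infected communities before testing their members can be suboptimal. We characterize the leading constant in this case as well, outside one critical window, using an algorithm that performs both tasks with the same tests. Finally, we determine the optimal order under symmetric noise.
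\end{abstract}

\section{Introduction}
Pooled testing goes back to Dorfman \cite{dorfman}, who observed that one negative test on a mixture of samples clears everyone in the mixture. Most of the resulting theory treats infections as independent or uniformly placed \cite{survey}. A contagious disease instead produces clusters, and a tester who knows where clusters can form may hope to use fewer tests.

Ahn, Chen and \"Ozg\"ur \cite{aco} studied this question in the \emph{stochastic block infection model} (SBIM). A population of size $n$ is divided into $m$ communities of size $k$. Each individual is a seed with probability $p$, and a seed infects each member of its own community with probability $q_1$ and each outsider with probability $q_2$. They analyzed an algorithm that first finds the infected communities and then searches inside them. They proved it order-optimal when $q_2=0$, $kp\preceq m^{-\beta}$ for a fixed $\beta\in(0,1)$, and $1/k\preceq q_1\preceq (k\log\frac1{kp})^{-1/2}$. They left the gap in the general model open.

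In this paper, we close that gap and determine leading constants. Let $T^*$ be the smallest expected number of tests for zero-error recovery, and let $\mu$ be the expected number of infections. Our first main result (Theorem~\ref{thm:sbim}) states that, with no assumption on the parameters,
\[
\Lambda-9\mu\le T^*\le\Lambda+4\mu+1,
\]
where $\Lambda$ is the explicit expression \eqref{eq:Lambda}. In particular, $T^*\sim\Lambda$ when infections are sparse and $q_1\to0$.

When $q_1$ is constant, the cost of certifying each infected individual can be as large as the entropy. Our second main result (Theorem~\ref{thm:dense}) shows that the tests which classify the members of a community can also reveal which community it is, and it gives the exact trade-off. The constant is explicit for $q_1\ge1/2$. For $q_1<1/2$, it is expressed through the i.i.d.\ problem at constant prevalence, which we do not solve. In one critical window of $q_2$ we determine $T^*$ only up to a constant factor. Lastly, we show that under symmetric noise the optimal order is $\Lambda+\mu\log\mu$ (Theorems~\ref{thm:noisyUB} and~\ref{thm:noisyLB}).

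\paragraph{Related Works}
The closest later work is by Nikpey, Sarkar and Saeedi Bidokhti \cite{nikpey}, whose greedy algorithm uses $O(H(X)+\mu)$ tests under an arbitrary prior. A balance parameter in their algorithm trades the coefficient of $H(X)$ against that of $\mu$. Theorem~\ref{thm:general} makes both coefficients equal to one. Entropy-based upper bounds for independent, non-identical priors appear in \cite{li,kealy,doger}. Our proof builds on the classical idea of ordering individuals and using a prefix code for the position of the first infected one \cite{garey,hwang,zaman}. Our lower bounds count positive and negative outcomes separately, as De Bonis \cite{debonis} did for combinatorial group testing.

Nikolopoulos et al.\ \cite{niko} introduced community-aware testing in a related model. Their non-adaptive design pools corresponding members of several families, as our joint search does, but it locates the infected families with separate tests. Non-adaptive designs for clustered infections are also studied in \cite{jain,lichai}. In the noisy setting, our upper bound extends a bound of Scarlett \cite{scarlett} from the uniform prior to arbitrary priors. Our converse adapts the change-of-measure idea used in \cite{scarlett,hintze}.

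\paragraph{Notation}
Logarithms are in base 2, $\log_+=\max\{\log,0\}$, and $h$ is the binary entropy function. The vector of infection statuses is $X\in\{0,1\}^n$, with $D=\sum_iX_i$ and $\mu=\EE[D]$. We write $f\preceq g$ for $f=O(g)$, $f\asymp g$ for $f=\Theta(g)$, and $f\sim g$ for $f/g\to1$.

\paragraph{Paper Organization}
Section~\ref{sec:background} gives bounds for arbitrary priors. Sections~\ref{sec:model} and~\ref{sec:algs} describe the model and the algorithms. Section~\ref{sec:sbim} treats the general SBIM, Section~\ref{sec:dense} treats constant $q_1$, and Section~\ref{sec:noisy} treats noise. Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in the Appendix.

\section{Background and Preliminary Results}\label{sec:background}
\subsection{The Group Testing Problem}
A test on a pool of individuals is positive if and only if the pool contains an infected member. An adaptive algorithm chooses each pool using the earlier outcomes. It is \emph{zero-error} if it is correct on every input in $\{0,1\}^n$. For priors of full support, this is the same as having error probability zero. We write $T^*$ for the minimum expected number of tests over zero-error algorithms. Randomization does not lower this minimum, so lower bounds need only consider decision trees.

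In the noisy setting, outcomes are flipped independently with a fixed probability $\rho\in(0,1/2)$, and we require $P_e=\PP(\hat X\ne X)\to0$.

\subsection{Information-Theoretic Lower Bounds}
For $a,b\ge0$, let
\[
F(a,b)=(a+b)\,h\Big(\frac b{a+b}\Big),\qquad F(0,0)=0.
\]
This function is concave and positively homogeneous. It is therefore superadditive and nondecreasing in each argument. The next lemma refines the entropy bound $T^*\ge H(X)$.

\begin{lemma}\label{lem:count}
If a zero-error decision tree sees $a$ negative and $b$ positive outcomes on average, then $F(a,b)\ge H(X)$ and $b\ge\mu$.
\end{lemma}
\begin{proof}
Let $r_v$ be the probability of reaching the internal node $v$, and let $s_v$ be the conditional probability of a positive outcome there. The outcomes and $X$ determine each other, so the chain rule gives
\begin{equation}\label{eq:chain}
H(X)=\sum_v r_vh(s_v)=\sum_vF\big(r_v(1-s_v),r_vs_v\big)\le F(a,b).
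\end{equation}
Every infected individual must be the only infected member of some pool, since otherwise making it healthy would change no outcome. Hence $b\ge\mu$.
\end{proof}

\begin{theorem}[Arbitrary Priors]\label{thm:general}
For every distribution of $X$,
\[
\max\Big\{H(X),\ \frac{H(X)+\mu}{\log3}\Big\}\le T^*\le H(X)+\mu+1 .
\]
\end{theorem}

The lower bound follows from Lemma~\ref{lem:count}, because $h(y)\le1$ and $h(y)+y\le\log3$. The upper bound is proved in Section~\ref{sec:algs}. Its coefficient of $H(X)$ cannot be reduced, as sparse i.i.d.\ priors show. Neither can the other two: if $X$ is deterministic with $d<n$ infections, then $H(X)=0$, but $d$ positive tests and one negative test are needed.

\section{Stochastic Block Infection Model (SBIM)}\label{sec:model}
The partition into $m=n/k$ communities and the parameters $p\in(0,1]$ and $0\le q_2\le q_1\le1$ are known. If $m=1$, we set $q_2=0$. The seed indicators $S_1,\dots,S_n$ are i.i.d.\ $\mathsf{Ber}(p)$. Independently, each seed makes an \emph{internal transmission} to each other member of its community with probability $q_1$, and an \emph{external transmission} to each outsider with probability $q_2$. An individual is infected if it is a seed or receives a transmission. The case $q_2=0$ is the \emph{disjoint $k$-cliques model}.

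Put
\[
\lambda_0=p,\qquad\lambda_1=(k-1)pq_1,\qquad\lambda_2=(n-k)pq_2,\qquad\lambda=\lambda_0+\lambda_1+\lambda_2 .
\]
Let $u_0=p$ and $u_j=\max\{q_j,\lambda_j\}$ for $j=1,2$. We define
\begin{equation}\label{eq:Lambda}
\Lambda=\Lambda_0+\Lambda_1+\Lambda_2,\qquad\Lambda_j=n\lambda_j\log_+\frac1{u_j},
\end{equation}
with $\Lambda_j=0$ if $\lambda_j=0$. Since $\mu/n=1-(1-p)(1-pq_1)^{k-1}(1-pq_2)^{n-k}$, we have
\begin{equation}\label{eq:mu}
n(1-e^{-\lambda})\le\mu\le n\lambda .
\end{equation}

The \emph{sparse regime} means that $n\to\infty$ with $np\succeq1$ and $\mu=o(n)$. In this regime $\lambda\to0$, $\mu\sim n\lambda$, and $u_2\asymp\lambda_2$. Let $D_0,D_1,D_2$ count the seeds, internal transmissions and external transmissions, and put $d_j=\EE[D_j]=n\lambda_j$. Each $D_j$ is a sum of $n$ independent terms, one for each potential seed, which gives $\mathrm{Var}(D_j)\le d_j^2/(np)+d_j$. As $D\le D_0+D_1+D_2$, in the sparse regime
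\begin{equation}\label{eq:second}
\EE[D_j^2]\preceq d_j^2+d_j,\qquad\EE[D^2]\preceq\mu^2 .
\end{equation}

\section{Algorithms}\label{sec:algs}
\subsection{Next-Infection Algorithm}
Suppose that the prior has full support. All probabilities in the box are conditional on the statuses found so far.

\algbox{Next-Infection Algorithm}{ (repeat until everyone is classified)
\begin{enumerate}
\item Order the unclassified individuals as $i_1,\dots,i_r$, choosing each $i_j$ in turn to maximize $\pi_j=\PP(X_{i_1}=\dots=X_{i_{j-1}}=0,\ X_{i_j}=1)$. Let $\pi_{r+1}$ be the probability that all $r$ are healthy, and put $\ell_j=\lceil\log(1/\pi_j)\rceil$.
\item Place half-open intervals $I_1,\dots,I_r$ of lengths $2^{-\ell_1},\dots,2^{-\ell_r}$ consecutively, starting at $0$. Put $I_{r+1}=[1-2^{-\ell_{r+1}},1)$.
\item Start from $[0,1)$. While the current interval is not one of the $I_j$, let $z$ be its midpoint and test $\{i_j:j\le r,\ I_j\subseteq[0,z)\}$. Keep the left half if the test is positive, and the right half otherwise.
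\item On reaching $I_j$, declare $i_1,\dots,i_{j-1}$ healthy and, if $j\le r$, declare $i_j$ infected.
\end{enumerate}}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:general}]
The greedy choice gives
\[
\pi_j\ge\PP(X_{i_1}=\dots=X_{i_{j-1}}=0,\ X_{i_{j+1}}=1)\ge\pi_{j+1}\qquad(j<r).
\]
Thus $\ell_1\le\dots\le\ell_r$, so every $I_j$ is a dyadic interval. The $r+1$ intervals are disjoint because $\sum_j2^{-\ell_j}\le1$.

Let $J$ be the position of the first infected individual, with $J=r+1$ if there is none. Each pool in Step~3 is an initial segment of the order, and it is positive exactly when $I_J\subseteq[0,z)$. Step~3 therefore reaches $I_J$ after $\ell_J$ tests, and Step~4 is correct. The round reveals $J$ and nothing else.

Given the past, the expected cost of a round is at most the conditional entropy of $J$ plus one. The successive values of $J$ and the vector $X$ determine each other, so the expected sum of these entropies is $H(X)$. There are at most $D+1$ rounds, which gives $\EE[T]\le H(X)+\mu+1$.

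Only finitely many decision trees never repeat a pool along a path. Hence $T^*$ is continuous in the prior, and the bound extends to priors without full support.
\end{proof}

\subsection{Joint Search Algorithm}\label{sec:joint}
The second algorithm is designed for a group of $M$ communities, one of which is infected at a constant rate $q$. Every community runs the same i.i.d.\ testing procedure on its own members, according to its own random schedule, and the pools of all communities are merged. The outcomes then classify the members of the infected community. They also identify that community, because they are correlated with its schedule.

Fix a zero-error decision tree $\calA$ for $N$ individuals. Define $r_v$ and $s_v$ as in Lemma~\ref{lem:count}, under the i.i.d.\ $\mathsf{Ber}(q)$ prior. Let $Na_\calA$ and $Nb_\calA$ be the expected numbers of negative and positive outcomes. Fix $a\ge a_\calA$ and $b\ge b_\calA$, and put $c=a+b$.

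The \emph{labels} are the internal nodes $v$ with $r_v>0$, together with two symbols $-$ and $+$. Set
\[
w_v=r_v/N,\qquad w_-=a-a_\calA,\qquad w_+=b-b_\calA,\qquad s_-=0,\qquad s_+=1 .
\]
Summing over all labels and using \eqref{eq:chain}, we get $\sum w_v=c$, $\sum w_vs_v=b$ and $\sum w_vh(s_v)=h(q)$. Hence, if $\PP(V=v)=w_v/c$ and $Y$ is $\mathsf{Ber}(s_V)$ given $V$, then
\begin{equation}\label{eq:MI}
c\cdot I(V;Y)=F(a,b)-h(q).
\end{equation}

\algbox{Joint Search Algorithm}{
\begin{enumerate}
\item Form $\lfloor k/N\rfloor$ disjoint blocks of size $N$ in each community, and give each block a token at the root of $\calA$. Put $L=\lceil ck\rceil$. Draw i.i.d.\ copies $V_{j,t}$ of $V$ for $j\le M$ and $t\le L$.
\item For $t=1,\dots,L$, test the union of the following contributions and call the outcome $Y_t$. Community $j$ contributes all its members if $V_{j,t}=+$. If $V_{j,t}$ is a node holding one of its tokens, it takes the first such block and contributes the pool that $\calA$ prescribes there. Otherwise it contributes nothing. Each token used moves to the child indicated by $Y_t$.
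\item Choose $\hat\jmath$ to maximize the empirical mutual information between $(V_{j,t})_t$ and $(Y_t)_t$. Test the union of all communities other than $\hat\jmath$.
\item If this test is negative, declare those communities healthy. Classify each block of $\hat\jmath$ whose token is at a leaf according to that leaf, and test the other members of $\hat\jmath$ individually.
\item If it is positive, find all infected communities by binary splitting, and test their members individually.
\end{enumerate}}

The algorithm is zero-error. Indeed, if the test in Step~3 is negative, then each $Y_t$ was the true outcome of the contribution of $\hat\jmath$, so the tokens of $\hat\jmath$ moved correctly. The rule in Step~3 is the maximum mutual information decoder from channel coding \cite{ck}.

\section{Bounds for the SBIM}\label{sec:sbim}
\subsection{Information-Theoretic Lower Bound}
Let $Z_1\sim\mathsf{Binom}(k-1,p)$ and $Z_2\sim\mathsf{Binom}(n-k,p)$ be independent. Put $\Pi_j=1-(1-q_j)^{Z_j}$ and $\Pi=1-(1-\Pi_1)(1-\Pi_2)$. As in \cite[Lemma~2]{aco}, we condition on the seeds, which makes the statuses independent. This gives
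\begin{equation}\label{eq:decomp}
H(X)=nh(p)+n(1-p)\EE[h(\Pi)]-H(S\mid X),\qquad H(S\mid X)\le\sum_iH(S_i\mid X_i)=\mu\,h\Big(\frac{np}\mu\Big).
\end{equation}
We evaluate the expectation by a size-biasing argument, which needs no concentration of $Z_1$ or $Z_2$. The proof is in Appendix~\ref{app:entropy}.

\begin{lemma}\label{lem:entropy}
For all parameter values, $\Lambda-9\mu\le H(X)\le\Lambda+3\mu$.
\end{lemma}

\subsection{Algorithm Analysis}
\begin{theorem}[SBIM Complexity]\label{thm:sbim}
For all $n,k,p,q_1,q_2$,
\[
\Lambda-9\mu\le T^*\le\Lambda+4\mu+1,
\]
and $T^*\asymp\Lambda+\mu+1$ with absolute constants. In the sparse regime with $q_1\to0$,
\[
T^*\sim np\left[\log\frac1p+(k-1)q_1\log\frac1{\max\{q_1,\lambda_1\}}+(n-k)q_2\log\frac1{\max\{q_2,\lambda_2\}}\right].
\]
\end{theorem}
\begin{proof}
The first claim combines Theorem~\ref{thm:general} and Lemma~\ref{lem:entropy}. The second follows because also $T^*\ge\max\{\mu,1\}$. For the third, \eqref{eq:mu} gives $\Lambda/\mu\ge\log(1/\max\{q_1,\lambda\})\to\infty$, and $\mu\succeq1$.
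\end{proof}

\subsection{Discussion}
The lower bound of \cite[Theorem~2]{aco} requires four conditions on the parameters and lacks the seed term $\Lambda_0$, which can dominate. The upper bound of \cite[Theorem~4]{aco} can also be loose by an unbounded factor. For example, take $k=n^{1/2}$, $p=n^{-3/4}$, $q_1=1/\log n$ and $q_2=0$. That bound then has order $\mu\log n$, whereas $T^*\sim\mu\log\log n$.

We can also measure the value of knowing the communities against the best algorithm that does not know them.

\begin{corollary}\label{cor:oblivious}
In the sparse regime, if the partition is uniformly random and hidden, the optimal expected number of tests is $\mu\log(n/\mu)+O(\mu)$. When $q_1\to0$, knowing the partition therefore saves a factor of $(1+o(1))\,\mu\log(n/\mu)/\Lambda$.
\end{corollary}
\begin{proof}
Now $X$ is exchangeable. Jensen's inequality, applied to the size-biased law of $D$, gives
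\[
\mu\log\frac{en}\mu\ge H(X)\ge\EE\Big[\log\binom nD\Big]\ge\EE\Big[D\log\frac nD\Big]\ge\mu\log\frac{n\mu}{\EE[D^2]} .
\]
Apply \eqref{eq:second} and Theorem~\ref{thm:general}.
\end{proof}

\section{Bounds for a Constant Transmission Rate}\label{sec:dense}
Fix $q_1=q\in(0,1]$. The error term in Theorem~\ref{thm:sbim} may now be as large as $\Lambda$. The relevant parameter is
\[
\theta=\frac{\log(1/p)}k,
\]
the cost of locating a seed per member of its community.

Let $\calR_q$ be the closure of the set of pairs $(a,b)$ such that $a\ge a_\calA$ and $b\ge b_\calA$ for some zero-error tree $\calA$ on any number of individuals. Running trees on disjoint sets shows that $\calR_q$ is convex. Define
\begin{equation}\label{eq:gamma}
\gamma_q(\theta)=\min\{a+b:(a,b)\in\calR_q,\ F(a,b)\ge\theta+h(q)\}.
\end{equation}
By Lemma~\ref{lem:count}, every point of $\calR_q$ has $b\ge q$ and $F(a,b)\ge h(q)$. Individual testing gives $(1-q,q)\in\calR_q$. Superadditivity gives
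\begin{equation}\label{eq:pad}
F(a+\epsilon,b+\epsilon)\ge F(a,b)+2\epsilon .
\end{equation}
It follows that $\gamma_q$ is nondecreasing and $1$-Lipschitz, with $\max\{q,\theta+h(q)\}\le\gamma_q(\theta)\le\theta+1$.

\begin{theorem}[Constant Transmission Rate]\label{thm:dense}
Fix $q_1=q\in(0,1]$ and consider the sparse regime. Suppose that $\Lambda_2/(npk)\to0$ or that $\theta+\Lambda_2/(npk)\to\infty$. Then
\[
T^*\sim npk\,\gamma_q(\theta)+\Lambda_2 .
\]
In particular, $T^*\sim npk\,\gamma_q(\theta)$ throughout the sparse regime of the disjoint $k$-cliques model.
\end{theorem}

If $\theta+\Lambda_2/(npk)\to\infty$, this follows from Theorem~\ref{thm:sbim}, because $\Lambda_0=npk\theta$, $\Lambda_1\preceq npk$, $\mu\le npk+o(\Lambda_2)$ and $\gamma_q(\theta)=\theta+O(1)$. Passing to subsequences, we may therefore assume that $\Lambda_2=o(npk)$ and $\theta\to\theta_0<\infty$. Then
\begin{equation}\label{eq:regime}
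k\to\infty,\qquad kp\to0,\qquad\lambda_2\log(1/\lambda_2)=o(kp),\qquad\lambda_2=o(kp),\qquad\mu\asymp npk .
\end{equation}

\subsection{Information-Theoretic Lower Bound}
Call an individual \emph{free} if it is not a seed, its community has exactly one seed, and it receives no external transmission. The expected number of free individuals is
\[
\nu=n(k-1)p(1-p)^{k-1}(1-pq_2)^{n-k}\sim npk .
\]
Condition on the seeds, the external transmissions, and the statuses of everyone who is not free. The free individuals are then i.i.d.\ $\mathsf{Ber}(q)$.

Take a zero-error tree for the whole population, with unconditional expected outcome counts $(a,b)$. Under the conditioning, it induces a zero-error tree for the free individuals: skip each pool containing a known infection, and remove the known healthy individuals from the other pools. Neither outcome count increases. The conditional expected counts, divided by the number of free individuals, thus lie in $\calR_q$ whenever that number is positive. Since $\calR_q$ is convex and closed under increasing either coordinate, $(a/\nu,b/\nu)\in\calR_q$.

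The same conditioning gives $H(X\mid S)\ge\nu h(q)$. Since $np/\mu\to0$, Lemma~\ref{lem:count} and \eqref{eq:decomp} yield
\[
F(a,b)\ge H(X)\ge np\log\frac1p+\nu h(q)-o(\mu)=\nu\big(\theta_0+h(q)-o(1)\big).
\]
By \eqref{eq:pad}, adding $o(1)$ to both coordinates of $(a/\nu,b/\nu)$ makes it feasible for $\gamma_q(\theta_0)$. Hence $T^*\ge npk(\gamma_q(\theta_0)-o(1))$.

\subsection{Algorithm Analysis}
The following guarantee is proved in Appendix~\ref{app:joint}.

\begin{lemma}[Joint Search Bound]\label{lem:joint}
Fix $q,\calA,a,b$ as in Section~\ref{sec:joint}, with $F(a,b)>\theta_0+h(q)$. Let $k\to\infty$ and $\log M\le(\theta_0+o(1))k$.
\begin{enumerate}
\item On every input with $d\ge1$ infected communities, joint search uses $O(kd)$ tests.
\item Suppose that a single community is infected, with one given member infected and the others i.i.d.\ $\mathsf{Ber}(q)$. Then joint search uses $(a+b+o(1))k$ tests on average, uniformly in the community and the member.
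\end{enumerate}
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:dense}]
The case $\theta_0=0$ is treated in Appendix~\ref{app:zero}. Suppose $\theta_0>0$. By \eqref{eq:regime}, eventually $\log(1/\lambda_2)\ge\log\frac1{kp}\sim\theta_0k$, so $\lambda_2=o(p)$. There are thus $o(np)$ external transmissions on average.

Fix $\epsilon>0$, and obtain $(a,b)$ by adding $(\epsilon,\epsilon)$ to a minimizer for $\gamma_q(\theta_0)$. Then $a\ge a_\calA$ and $b\ge b_\calA$ for some $\calA$, and $F(a,b)>\theta_0+h(q)$.

Divide the communities into groups of $M=\lceil1/(k^{3/2}p)\rceil$, the last possibly smaller. Eventually $M\le1/p$, so Lemma~\ref{lem:joint} applies. Test each group once, at a total cost of at most $np\sqrt k+1=o(npk)$, and run joint search in each positive group.

Call a group \emph{simple} if it has exactly one seed and none of its members receives an external transmission. There are at most $np$ simple groups on average, and each has conditional expected cost $(\gamma_q(\theta_0)+2\epsilon+o(1))k$.

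The number of infected communities in the other groups is at most $2D_2$ plus the number of seeds that share a group with another seed. Its expectation is at most $o(np)+np\cdot Mkp=o(np)$. These groups therefore cost $o(npk)$. Letting $\epsilon\downarrow0$ completes the proof.
\end{proof}

\subsection{Discussion}
The value $\gamma_q(0)$ is the optimal number of tests per individual under the i.i.d.\ $\mathsf{Ber}(q)$ prior. A formula for all $q$ and $\theta$ would therefore solve that classical problem. In the following cases the constant is explicit.

\begin{corollary}\label{cor:explicit}
If $\theta+h(q)\ge2\max\{q,1-q\}$, then $\gamma_q(\theta)=\theta+h(q)$. If $q\ge1/2$ and $\theta+h(q)<2q$, then $\gamma_q(\theta)$ is the unique $t\in[1,2q)$ satisfying
\[
t\,h(q/t)=\theta+h(q).
\]
\end{corollary}
\begin{proof}
In the first case, the point $a=b=(\theta+h(q))/2$ dominates $(1-q,q)$ and is feasible. In the second, $t\,h(q/t)=F(t-q,q)$ is strictly increasing for $t\ge q$, with values $h(q)$ at $t=1$ and $2q$ at $t=2q$. So the solution $t$ exists, and $(t-q,q)$ is feasible. If $(a,b)\in\calR_q$ has $a+b=t'<t$, then $b/t'\ge q/t'>1/2$. Hence $F(a,b)\le t'h(q/t')<\theta+h(q)$, and $(a,b)$ is infeasible.
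\end{proof}

For disjoint cliques with $\theta\to\theta_0<\infty$, equation \eqref{eq:decomp} gives $H(X)=npk(\theta_0+h(q)+o(1))$. When $q\ge1/2$, the entropy bound is therefore asymptotically attainable if and only if $\theta_0\ge2q-h(q)$.

The two-stage structure used in \cite{aco} can be strictly suboptimal. Take $q=1$, $q_2=0$ and $\theta\to\theta_0=\frac32\log3-1$, so that $\gamma_1(\theta_0)=3/2$. Identifying the infected communities with pools made of whole communities costs at least $m\,h(1-(1-p)^k)\sim npk\theta_0$ tests. None of these pools has exactly one infected member, so $\mu\sim npk$ further tests are needed. The total is at least $(\log3-o(1))\,T^*$.

\section{Noisy Setting}\label{sec:noisy}
Put $I(\rho)=1-h(\rho)$, $\sigma=\log\frac{1-\rho}\rho$ and $K(\rho)=(1-2\rho)\sigma$.

\subsection{Noisy Posterior Algorithm}
Like the algorithm of \cite{nikpey}, ours uses balanced pools chosen from the posterior. It also uses sequential tests of single events. Fix $\delta,\eta\in(0,1/4)$. A \emph{run} for the event that a pool is infected, or for the event that it is healthy, tests that pool repeatedly. The run stops when the posterior probability of the event is below its starting value or is at least $1-\eta$. In the latter case the event is \emph{confirmed}.

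\algbox{Noisy Posterior Algorithm}{ (start with $R=\{1,\dots,n\}$ and repeat, using posterior probabilities)
\begin{enumerate}
\item If some $i\in R$ is infected with probability at least $\delta$, perform a run for $\{X_i=1\}$. If it is confirmed, declare $i$ infected and remove it from $R$.
\item Otherwise, if $R$ contains an infection with probability at least $1/2$, add members of $R$ to a pool until the pool has this property. Test it once.
\item Otherwise, perform a run for the event that all of $R$ is healthy. If it is confirmed, declare $R$ healthy and stop.
\end{enumerate}}

\begin{theorem}[Noisy Upper Bound]\label{thm:noisyUB}
For any sequence of priors with $\mu\to\infty$, suitable $\delta$ and $\eta$ give $P_e\to0$ and
\[
\EE[T]\le(1+o(1))\Big(\frac{H(X)}{I(\rho)}+\frac{\mu\log\mu}{K(\rho)}\Big).
\]
\end{theorem}
\begin{proof}
A pool in Step~2 is infected with probability in $[\frac12,\frac12+\delta]$. The mutual information across the binary symmetric channel is concave in this probability, and equals $I(\rho)$ at $\frac12$ and $0$ at $1$. Each such test thus gives at least $(1-2\delta)I(\rho)$ bits about $X$. By the chain rule, Step~2 uses at most $H(X)/((1-2\delta)I(\rho))$ tests on average.

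During a run, the log-odds of the event perform a random walk with steps $\pm\sigma$, starting at or above $\log\delta$. If the event is false, the walk first falls below its start after $1/(1-2\rho)$ steps on average. If the event is true, the drift is $K(\rho)$, and the walk never falls below its start with probability $\kappa=(1-2\rho)/(1-\rho)$. In that case Wald's identity bounds the expected length of the run by the probability of confirmation times $(\log\frac1{\delta\eta}+\sigma)/K(\rho)$.

At most $D+1$ runs confirm a true event. Each run does so with conditional probability at least $\delta\kappa$, so there are at most $(\mu+1)/(\delta\kappa)$ runs on average. Altogether,
\[
\EE[T]\le\frac{H(X)}{(1-2\delta)I(\rho)}+(\mu+1)\left(\frac{\log\frac1{\delta\eta}+\sigma}{K(\rho)}+\frac1{\delta\kappa(1-2\rho)}\right).
\]
A confirmed event is false with conditional probability at most $\eta$. The expected number of false confirmations, which bounds $P_e$, is therefore at most $(\mu+1)\eta/(1-\eta)$. Take $\eta=1/(\mu\log\mu)$ and $\delta=(\log\mu)^{-1/2}$.
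\end{proof}

\subsection{Lower Bound}
The matching converse is proved in Appendix~\ref{app:noisy}.

\begin{theorem}[Noisy Lower Bound]\label{thm:noisyLB}
Consider the sparse regime of the SBIM, with $\mu\to\infty$ and $q_1$ bounded away from $1$. Every algorithm with $P_e\to0$ satisfies
\[
\EE[T]\succeq\mu\log\mu\qquad\text{and}\qquad\EE[T]\ge(1-o(1))\frac\Lambda{I(\rho)} .
\]
\end{theorem}

Under these assumptions, Theorem~\ref{thm:noisyUB} and Lemma~\ref{lem:entropy} show that the optimal order is $\Lambda+\mu\log\mu$. The optimum is $(1+o(1))\Lambda/I(\rho)$ when $\mu\log\mu=o(\Lambda)$. If $\mu\ge n^\beta$ for a fixed $\beta>0$, the optimal order is $\mu\log n$ whether or not the partition is known. Noise then limits the benefit of knowing the communities to a constant factor.

\begin{remark}
The bound $\EE[T]\ge H(X)/I(\rho)$ is stated in \cite[Theorem~1]{aco} for all priors with $H(X)\to\infty$. That statement needs an additional hypothesis. If $X$ is uniform with probability $n^{-1/2}$ and zero otherwise, then $H(X)\ge\sqrt n$, yet $P_e\to0$ is possible with no tests. We therefore prove the bound for the SBIM directly.
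\end{remark}

\section{Conclusion}\label{sec:conclusion}
We determined the zero-error complexity of the SBIM up to $O(\mu+1)$ for all parameters. In the sparse regime, we found its leading constant when $q_1\to0$, and when $q_1$ is fixed except in the window $\Lambda_2\asymp npk$, $\theta\preceq1$. The constant in that window remains open, although Theorem~\ref{thm:general} gives an algorithm within a factor $\log3+o(1)$ of the optimum there. Two further questions are to evaluate $\gamma_q$ for $q<1/2$ and small $\theta$, and to find the noisy constant for the SBIM when $\mu\log\mu\succeq\Lambda$.

\appendices
\section{Proof of Lemma~\ref{lem:entropy}}\label{app:entropy}
If $\lambda>1$, then $\mu\ge n/2$ by \eqref{eq:mu}. Each $\Lambda_j$ is at most $n$, so $\Lambda\le6\mu$. Also $H(X)\le n\le2\mu$, and both bounds follow. Assume from now on that $\lambda\le1$, so that $n\lambda\le2\mu$.

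We first show that, for $j=1,2$ with $\lambda_j>0$,
\begin{equation}\label{eq:single}
\lambda_j\Big(\log\frac1{u_j}-3\Big)\le\EE[h(\Pi_j)]\le\lambda_j\log\frac e{u_j}.
\end{equation}
Given $Z_j$, let $A_j$ be the OR of $Z_j$ independent $\mathsf{Ber}(q_j)$ variables. Then $\EE[h(\Pi_j)]=H(A_j\mid Z_j)$, and $y=\PP(A_j=1)$ satisfies $\lambda_j/2\le\lambda_j-\lambda_j^2/2\le y\le\lambda_j$.

The upper bound in \eqref{eq:single} is the smaller of the two estimates
\[
H(A_j\mid Z_j)\le h(y)\le\lambda_j\log\frac e{\lambda_j},\qquad H(A_j\mid Z_j)\le\EE[Z_j]\,h(q_j)\le\lambda_j\log\frac e{q_j}.
\]
For the lower bound, $\Pi_j\le q_jZ_j$ gives
\[
\EE[q_jZ_j\mid A_j=1]\le\frac{q_j^2\,\EE[Z_j^2]}y\le\frac{\lambda_j(q_j+\lambda_j)}y\le4u_j .
\]
Using $h(\Pi_j)\ge\Pi_j\log\frac1{q_jZ_j}$ and Jensen's inequality, we obtain
\[
\EE[h(\Pi_j)]\ge y\,\EE\Big[\log\frac1{q_jZ_j}\,\Big|\,A_j=1\Big]\ge y\log\frac1{4u_j}\ge\Big(\lambda_j-\frac{\lambda_j^2}2\Big)\log\frac1{u_j}-2\lambda_j .
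\]
Since $\lambda_j\log(1/u_j)\le u_j\log(1/u_j)\le1$, this proves \eqref{eq:single}.

Given $(Z_1,Z_2)$, take $A_1$ and $A_2$ independent. Their OR is $\mathsf{Ber}(\Pi)$, and when it equals one the pair has at most three possible values. Hence
\[
0\le h(\Pi_1)+h(\Pi_2)-h(\Pi)\le\Pi\log3 .
\]
Now \eqref{eq:decomp} and \eqref{eq:single} give $H(X)\le\Lambda+n\lambda\log e\le\Lambda+3\mu$. In the other direction, $n(1-p)\EE[\Pi]=\mu-np$, so
\[
n(1-p)\EE[h(\Pi)]\ge n\EE[h(\Pi_1)+h(\Pi_2)]-2np-2(\mu-np)\ge\Lambda_1+\Lambda_2-8\mu .
\]
Finally, $nh(p)\ge\Lambda_0$ and $H(S\mid X)\le\mu$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:joint}}\label{app:joint}
Binary splitting finds $d$ infected communities among $M$ with at most $d(\lceil\log M\rceil+1)+1$ tests \cite[Lemma~1]{aco}. Since $L$ and $\log M$ are $O(k)$, the first claim follows.

For the second claim, let $J$ be the infected community, and call its given member the seed. The outcomes depend only on the statuses and labels of $J$. A step is a \emph{stall at $v$} if $V_{J,t}$ is a node $v$ holding no token of $J$. A step is \emph{exceptional} if it is a stall or uses the block containing the seed. That block is used $O(1)$ times. Put $Y'_t=Y_t$ at non-exceptional steps. At exceptional steps, let $Y'_t$ be a fresh $\mathsf{Ber}(s_{V_{J,t}})$ variable.

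Given the labels, the past outcomes tell us only that each block is consistent with the path of its token. Thus a block at node $v$ that does not contain the seed gives a positive outcome with conditional probability $s_v$. The labels $-$ and $+$ give outcomes $0$ and $1$. It follows that the pairs $(V_{J,t},Y'_t)$ are i.i.d.\ copies of $(V,Y)$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$,
\begin{equation}\label{eq:types}
\Big|\#\{t'\le t:V_{J,t'}=v,\ Y'_{t'}=y\}-t\,\PP(V=v,Y=y)\Big|\le k^{2/3}\quad\text{for all }t\le L\text{ and all }v,y.
\end{equation}

\emph{Almost all blocks finish.} Assume \eqref{eq:types}. For any node $v$, including a leaf, let $r_v$ be its probability of being reached in $\calA$. Let $C_v(t)$ count the tokens of $J$ that have reached $v$ by the end of step $t$. We show by induction on depth that, whenever $r_v>0$,
\begin{equation}\label{eq:flow}
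C_v(t)\ge\frac{t\,r_v}{cN}-O(k^{2/3})\qquad\text{for all }t\le L .
\end{equation}
At the root this holds because $C_v(t)=\lfloor k/N\rfloor$.

Suppose that \eqref{eq:flow} holds at an internal node $v$. If there is a stall at $v$, let $t$ be the last one. By then, all $C_v(t-1)$ tokens that reached $v$ have been used there. The number of stalls at $v$ is therefore
\[
\#\{t'\le t:V_{J,t'}=v\}-C_v(t-1)=O(k^{2/3}).
\]
Let $v'$ be the child of $v$ for outcome $y$. Each non-exceptional step with $(V_{J,t},Y'_t)=(v,y)$ moves a token to $v'$, and $\PP(V=v,Y=y)=r_{v'}/(cN)$. So \eqref{eq:types} gives \eqref{eq:flow} at $v'$.

As the tree is fixed, there are $O(k^{2/3})$ exceptional steps in total. Summing \eqref{eq:flow} over the leaves at $t=L$ shows that all but $O(k^{2/3})$ members of $J$ lie in finished blocks.

\emph{The community is identified.} Choose $\epsilon>0$ with $F(a,b)\ge\theta_0+h(q)+2\epsilon$, and let $\hat I_j$ be the empirical mutual information in Step~3. On the event \eqref{eq:types}, the joint type of $(V_{J,t},Y_t)_t$ converges to the law of $(V,Y)$. By \eqref{eq:MI},
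\[
L\hat I_J\ge(\theta_0+2\epsilon-o(1))k .
\]
For $j\ne J$, the labels of $j$ are i.i.d.\ and independent of the outcomes. By the method of types \cite[Ch.~2]{ck}, an i.i.d.\ sequence of length $L$ has a given joint type $Q$ with a fixed sequence with probability at most $2^{-LI(Q)}$, where $I(Q)$ is the mutual information under $Q$. There are $L^{O(1)}$ joint types. Hence
\[
\PP\big(L\hat I_j\ge(\theta_0+\epsilon)k\text{ for some }j\ne J\big)\le M\,L^{O(1)}\,2^{-(\theta_0+\epsilon)k}\to0 .
\]
With probability $1-o(1)$, we therefore have $\hat\jmath=J$, and the algorithm uses $L+O(k^{2/3})$ tests. Otherwise it uses $O(k)$ tests, by the first claim. \hfill$\square$

\section{Proof of the Upper Bound in Theorem~\ref{thm:dense} when $\theta_0=0$}\label{app:zero}
Here $H(S)=o(npk)$, and \eqref{eq:single} gives $H(X\mid S)\preceq npk$. Fix $\epsilon>0$ and a tree $\calA$ on $N$ individuals with $a_\calA+b_\calA\le\gamma_q(0)+\epsilon$. We proceed in three stages.

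First, fix a sample of $r=\lceil\sqrt k\rceil$ members of each community. The sampled statuses have entropy at most $H(S)+(r/k)H(X\mid S)$ and include $\mu r/k$ infections on average. Theorem~\ref{thm:general} finds them with $o(npk)$ tests on average. \emph{Flag} a community if at least $qr/2$ of its sampled members are infected.

A community with a seed is flagged with probability $1-o(1)$. By Markov's inequality, a community without a seed is flagged with probability at most $2\lambda_2/q=o(kp)$. So on average $o(np)$ communities are seeded but unflagged, or flagged but unseeded. On average at most $m(kp)^2=o(np)$ communities have two or more seeds.

Second, divide each flagged community into blocks of size $N$, run $\calA$ on each block, and test the leftover members individually. To bound the cost, we charge for every community with exactly one seed, whether or not it is flagged. Without external transmissions, each of these costs at most $(\gamma_q(0)+\epsilon)k+O(1)$ tests on average. Each external transmission changes the cost by $O(1)$, and each other flagged community costs $O(k)$. This stage thus costs at most $npk(\gamma_q(0)+\epsilon+o(1))$.

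Third, apply Theorem~\ref{thm:general} to the unflagged communities, using their distribution given the sample. Their statuses are determined by the seeds, the set of recipients of external transmissions, and the statuses in seeded unflagged communities. Their conditional entropy is therefore at most
\[
H(S)+n\EE[h(\Pi_2)]+k\cdot o(np)=o(npk).
\]
They contain at most $n\lambda_2+k\cdot o(np)=o(npk)$ infections on average. This stage costs $o(npk)$, and letting $\epsilon\downarrow0$ completes the proof. \hfill$\square$

\section{Proof of Theorem~\ref{thm:noisyLB}}\label{app:noisy}
Let $q_1\le1-\beta$ for a fixed $\beta>0$. Let $Y$ denote the full transcript, including the algorithm's own randomness.

\emph{Reduction to independent statuses.} We construct side information $G$ such that, given $G$, the statuses are independent with infection probabilities $\pi_i$, and
\begin{equation}\label{eq:var}
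\EE\Big[\sum_i\pi_i(1-\pi_i)\Big]\ge2\alpha\mu
\end{equation}
for a constant $\alpha>0$.

If $\lambda_1+\lambda_2\ge p$, take $G=S$. We have $\EE[\Pi]\sim\lambda_1+\lambda_2$ and
\[
\EE[\Pi^2]\le\EE[(q_1Z_1+q_2Z_2)^2]\le(\lambda_1+\lambda_2)(q_1+\lambda_1+\lambda_2).
\]
Thus $n(1-p)\EE[\Pi(1-\Pi)]\ge(\beta-o(1))\,n(\lambda_1+\lambda_2)\succeq\mu$.

If $\lambda_1+\lambda_2<p$, let $G$ be the list of transmissions. Everyone who sends or receives one is infected. The others number at least $n-\mu$ on average, and they are independently seeds with probability $p\zeta/(1-p+p\zeta)$, where
\[
\zeta=(1-q_1)^{k-1}(1-q_2)^{n-k}\ge e^{-1/\beta}.
\]
Since $\mu\le2np$, \eqref{eq:var} holds again.

\emph{The bound $\mu\log\mu$.} Let $B=\{i:X_i=1,\ \pi_i\le1-\alpha\}$. The left side of \eqref{eq:var} equals $\EE[\sum_iX_i(1-\pi_i)]$, which is at most $\EE|B|+\alpha\mu$. So $\EE|B|\ge\alpha\mu$. By \eqref{eq:second} and the Paley--Zygmund inequality, $\PP(|B|\ge\alpha\mu/2)\succeq1$.

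Let $\mathcal E$ be the event that $\hat X=X$, $|B|\ge\alpha\mu/2$ and $T\le\alpha\mu\log\mu/(8\sigma)$. Take a realization $(g,x,y)$ of $(G,X,Y)$ in $\mathcal E$. At most $\alpha\mu/4$ individuals are the only infected member of more than $\log\mu/(2\sigma)$ tests. At least $\alpha\mu/4$ members $i$ of $B$ are therefore not of this kind.

For such an $i$, let $x^{(i)}$ be $x$ with $i$ made healthy. This multiplies the conditional prior probability by at least $\alpha$. It changes the likelihood only of tests in which $i$ was the only infected member, each by a factor of at least $2^{-\sigma}$. Hence
\[
\PP(g,x^{(i)},y)\ge\alpha\mu^{-1/2}\,\PP(g,x,y).
\]
The triple $(g,x^{(i)},y)$ determines $x=\hat X(y)$ and then $i$. Summing over all realizations and all such $i$ gives $1\ge\frac14\alpha^2\sqrt\mu\;\PP(\mathcal E)$, so $\PP(\mathcal E)\to0$. As $P_e\to0$, we have $T>\alpha\mu\log\mu/(8\sigma)$ with probability bounded away from zero. This proves the first bound.

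\emph{The entropy bound.} Each test contributes at most $I(\rho)$ bits, so the chain rule gives $I(X;Y)\le I(\rho)\EE[T]$, as in \cite{aco}. With $E=\{\hat X\ne X\}$, we also have $H(X\mid Y)\le1+P_eH(X\mid E)$, where the last entropy is conditional on the event $E$.

Let $U$ consist of the set of seeds, the set of non-seeds receiving internal transmissions, and the set of non-seeds receiving external transmissions. Then $U$ determines $X$. Define a distribution $Q$ on such triples by including individuals independently, as follows.
\begin{itemize}
\item For the first set, use probability $p$.
\item For the second set, use probability $\lambda_1$ if $\lambda_1\ge q_1$. Otherwise use probability $q_1$ for the non-seeds in seeded communities, and zero for everyone else.
\item For the third set, use probability $\lambda_2$.
\end{itemize}
All these probabilities are bounded away from one, and $u_2\asymp\lambda_2$. Therefore
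\[
\log\frac1{Q(U)}\le\sum_{j:\lambda_j>0}D_j\log\frac1{u_j}+O\big(n\lambda+(k-1)q_1D_0+D_2\big),
\]
where the last term has mean $O(\mu)$. Gibbs' inequality, the Cauchy--Schwarz inequality and \eqref{eq:second} give
\[
P_eH(X\mid E)\le\EE\Big[\mathbf 1_E\log\frac1{Q(U)}\Big]\preceq\sqrt{P_e}\sum_{j:\lambda_j>0}\big(d_j+\sqrt{d_j}\big)\log\frac1{u_j}+\mu .
\]
If $d_j\ge1$, the $j$th summand is at most $2\Lambda_j$. If $d_j<1$, it is at most $2\sqrt{d_j}\log(n/d_j)\preceq\log n\preceq\Lambda_0$. Thus $H(X\mid Y)\le o(\Lambda)+O(\mu)$.

Lemma~\ref{lem:entropy} now gives $I(\rho)\EE[T]\ge(1-o(1))\Lambda-O(\mu)$. By the first bound $\mu=o(\EE[T])$, and the second bound follows. \hfill$\square$

\end{document}
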